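# Self-Certifying Ratio Consensus: Distributed Stopping and ADMM in Digraphs of Unknown Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization methods that average over a directed graph (digraph) need a rule that tells each node when to stop averaging. The standard rule requires bounds on the diameter and on the delays, and no deterministic rule for anonymous nodes can do without global information. We show that a randomized rule can. Each link carries one random number, which the sender adds and the receiver subtracts. The resulting zero-sum signal is averaged with the data, and a node accepts its estimate when this signal is small. The nodes know only their out-degrees. On every strongly connected digraph, under every schedule independent of the random numbers, a given node accepts an inaccurate estimate with probability at most a prescribed $\alpha$. Acceptance takes the mixing time up to a logarithmic factor, and $O(\log n)$ rounds on an expander with $n$ nodes. Given identifiers, a leader or an arbitrarily loose size bound, the whole network also halts. We give a variant that uses only broadcasts, and obtain a terminating asynchronous Alternating Direction Method of Multipliers (ADMM) with an $O(1/k)$ rate, no error floor and no network information.

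## I. Introduction

This paper studies how the nodes of a digraph can tell that a distributed computation has finished. Jiang, Grammenos, Kalyvianaki and Charalambous [1] proposed an asynchronous ADMM in which every iteration averages by ratio consensus [2], [3]. The averaging is stopped by max- and min-consensus, so every node must know bounds on the diameter and on the delays. They left open how to compute the optimal solution without the diameter.

The same requirement runs through the literature on distributed stopping. The max/min rule of Yadav and Salapaka [4] has been extended to ratio consensus [5], delays [6], vector states [7] and quantized links [8], and it underlies the ADMM of [9]. All these versions wait for a number of steps set by a known diameter bound. On undirected graphs, acknowledgments can replace this wait, but a one-way link carries none.

Several synchronous methods avoid the diameter, at a cost polynomial in the number of nodes $n$. The method of [10] detects a loss of rank in Hankel matrices. It needs exact arithmetic, generic data and up to order $n$ rounds. The randomized method of [11] decides in order $n$ rounds, with messages that grow polynomially in the inverse accuracy. Kuhn and Oshman [12] compute a maximum with short messages in $\widetilde O(D+\sqrt n)$ rounds when the diameter $D$ is unknown. They also prove that the term $\sqrt n$ is essentially necessary in their broadcast model, where out-degrees are unknown.

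We use the out-degrees, which ratio consensus needs anyway, to make the averaging certify its own accuracy. Our contributions are the following.

- We give a local stopping test that needs no bound on the diameter, the size or the delays. It adds two real numbers and a counter to each message, and it passes within a logarithmic factor of the mixing time (Theorem 1).
- With identifiers, a leader or a size bound $N$, all nodes halt. The time depends on $N$ through $\log N$, whereas deterministic anonymous algorithms need order $N$ rounds (Corollary 1 and Proposition 1).
- We extend the test to nodes that can only broadcast (Theorem 2).
- We remove the diameter bound, the delay bound, the clocks and the error floor from the ADMM of [1], while keeping its finite-time output (Theorem 3).

The ingredients of the test are known. Signed link values that cancel in a sum appear in graph sketching [13] and in private consensus [14]. Cauchy variables were used to sketch $\ell_1$ norms in [15], and minima of random labels to estimate set sizes in [16]. To our knowledge, they have not been combined into a certificate of consensus before.

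## II. Preliminaries

### A. Notation and graph theory

The network is a strongly connected digraph $\mathcal G(\mathcal V,\mathcal E)$ with nodes $v_1,\dots,v_n$, $n\ge2$, and diameter $D$. We write $j\to l$ for a link from $v_j$ to $v_l$, and $\mathcal D_j^+$ for the out-degree of $v_j$. The column-stochastic matrix $P$ has $p_{lj}=1/(1+\mathcal D_j^+)$ if $l=j$ or $j\to l$, and zeros elsewhere. Its stationary probability vector is $\pi$.

The norm $\|\cdot\|$ is Euclidean, and $\operatorname{osc}(q)=\max_jq_j-\min_jq_j$. The orthogonal projection $\Pi$ replaces each of the $n$ blocks of a vector in $\mathbb R^{np}$ by their average.

### B. Random variables

If the $h_e$ are independent standard Cauchy variables, then $Z=\sum_e\gamma_eh_e$ is Cauchy with scale $\sigma=\sum_e|\gamma_e|$. Hence, for $\theta>0$,

$$
\Pr(|Z|\le\theta)\le\theta/\sigma,\qquad \Pr(|Z|>\theta)\le\sigma/\theta. \tag{1}
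$$

If $m$ is the minimum of $s\le n$ independent uniform variables on $(0,1)$, then

$$
\mathbb E\,m=\frac1{s+1},\qquad \mathbb E\,m^2=\frac2{(s+1)(s+2)},\qquad \Pr\Big(m<\frac\beta{2n}\Big)\le\frac\beta2. \tag{2}
$$

## III. Problem Formulation

**Assumption 1.** Each node knows its out-degree and can draw independent random numbers.

In the *stopping problem*, node $v_i$ holds $y_i^0\in\mathbb R^p$. After finite time it must irrevocably *accept* an estimate of $\bar y=\frac1n\sum_jy_j^0$. It may keep relaying messages afterwards. A node that also stops communicating is said to *halt*.

The classical ring arguments of Angluin [17] and Itai and Rodeh [18] limit what can be asked.

**Proposition 1.** *Consider anonymous algorithms on synchronous directed rings with inputs in $\{0,1\}$. Call an accepted value correct if it is within $1/5$ of $\bar y$.*

*(a) A deterministic algorithm that is correct on all rings with at most $N$ nodes needs at least $\lfloor N/2\rfloor$ rounds on the two-node ring.*

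*(b) No randomized algorithm whose messages are finite bit strings makes all nodes correct with a probability bounded away from zero over all rings and inputs.*

*Proof.* See Appendix A.

When nothing is known about the network, we therefore ask that *each* node be correct with high probability.

The optimization problem is to minimize $\sum_if_i(x)$ over $x\in\mathbb R^p$, where only $v_i$ knows $f_i$. For $X=(x_1,\dots,x_n)$, put $F(X)=\sum_if_i(x_i)$.

**Assumption 2.** Each $f_i$ is closed, proper and convex. There exist $X^*=(x^*,\dots,x^*)$ and $\lambda^*$ with $\Pi\lambda^*=0$ and $-\lambda^*\in\partial F(X^*)$.

For a penalty $\rho>0$ and $z^0=\lambda^0=0$, the ADMM updates used in [1] are

$$
x_i^k=\operatorname*{argmin}_x\Big\{f_i(x)+(\lambda_i^{k-1})^{T}x+\tfrac\rho2\|x-z_i^{k-1}\|^2\Big\}, \tag{3}
$$

$$
z_i^k\approx\frac1n\sum_j\big(x_j^k+\lambda_j^{k-1}/\rho\big), \tag{4}
$$

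$$
\lambda_i^k=\lambda_i^{k-1}+\rho(x_i^k-z_i^k). \tag{5}
$$

Only (4) needs communication, and it is an instance of the stopping problem.

## IV. Asynchronous Operation and Consensus Algorithms

### A. Asynchrony description

Events are indexed by steps $t=1,2,\dots$, which the nodes cannot observe. At each step some nodes are activated. An activated node reads the messages delivered to it, computes, and sends one message on each outgoing link.

A *schedule* lists the activations. For each message, it also gives the later step at which the message is read, or declares it lost.

**Assumption 3.** The schedule is independent of the random numbers drawn by the nodes.

We may thus treat the schedule as fixed. It is *$B$-bounded* if every node is activated in any $B$ consecutive steps and every message is read within $B$ steps. The nodes do not know $B$. The case $B=1$ is synchronous operation.

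### B. Asynchronous ratio consensus

Node $v_i$ enters the pair $(w_i,y_i)=(1,y_i^0)$. At each activation it adds the pairs it has read and divides the result by $1+\mathcal D_i^+$. It keeps one share and sends one on each outgoing link.

By linearity, its estimate at any activation is

$$
y_i/w_i=\sum_jq_jy_j^0,
$$

where $q$ is a probability vector determined by the schedule. We define the error at that activation as

$$
\operatorname{err}=\max_j|nq_j-1|,\qquad\text{so that}\qquad \|y_i/w_i-\bar y\|\le\operatorname{err}\cdot\max_j\|y_j^0\|. \tag{6}
$$

If $\operatorname{err}<1$, then every $q_j$ is positive. The node has then heard, possibly indirectly, from every node, and any max- or min-consensus carried on the same messages is exact.

**Lemma 1** (cf. [3])**.** *There is an integer $\tau\ge(D+2)B$, depending only on $\mathcal G$ and $B$, with the following property. Suppose that all nodes have entered their pairs by step $t_0$, no share is lost, and the schedule is $B$-bounded from $t_0$ on. Then, for every integer $J\ge1$, $\operatorname{err}\le2^{-J}$ at all activations after step $t_0+J\tau$.*

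*Proof.* See Appendix A.

We call the least such $\tau$ the *mixing time*.

## V. Main Results

Algorithm 1 solves the stopping problem asynchronously. Algorithm 2 is its counterpart for nodes that cannot address their links individually. Algorithm 3 calls Algorithm 1 within ADMM.

### A. Algorithm 1

Each link receives a random *tag*, added at its tail and subtracted at its head. The resulting node values, which we call the *probe*, sum to zero. Averaging the probe with weights $q$ gives a Cauchy variable of scale

$$
\sum_{j\to l}|q_j-q_l|\ \ge\ \operatorname{osc}(q).
$$

This inequality holds on every strongly connected digraph, with no dependence on $n$ or $D$. A small averaged probe is therefore evidence that $q$ is nearly uniform over the whole network. In particular, if the node has not yet heard from everyone, then some link leaves the support of $q$, and the tag of that link is uncancelled.

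Two details complete the algorithm. A minimum of random labels supplies the unknown scale of the entries of $q$. An epoch counter restarts the averaging when a new tag arrives, so that in-degrees need not be known.

> **Algorithm 1: Self-certifying ratio consensus at node $v_i$**
>
> **Input:** $y_i^0$, tolerance $\epsilon\in(0,1)$, risk $\alpha_i\in(0,1)$.
>
> **Initialization:** Draw a label $m_i$ uniformly from $(0,1)$. For each outgoing link $e$, draw a standard Cauchy tag $h_e$ and attach it to the first message on $e$. Let $a_i$ be the sum of these tags. Set the epoch $\nu_i=0$ and $(w_i,y_i,s_i)=(1,y_i^0,a_i)$.
>
> **At the $r$-th activation:**
> 1. Subtract each newly read tag from $a_i$, and increase $\nu_i$ by one for each. Then raise $\nu_i$ to the largest epoch just read, if that is larger. If $\nu_i$ has changed, reset $(w_i,y_i,s_i)$ to $(1,y_i^0,a_i)$.
> 2. Add the triples just read whose epoch is $\nu_i$, and discard the others. Replace $m_i$ by the minimum of $m_i$ and all labels just read.
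> 3. Accept $y_i/w_i$ the first time that
> $$\frac{|s_i|}{w_i}\le\frac{\epsilon\,\alpha_i\,m_i}{r(r+1)}. \tag{7}$$
> 4. Divide the triple by $1+\mathcal D_i^+$. Broadcast it with $\nu_i$ and $m_i$.

Epochs never exceed $|\mathcal E|$, so under a $B$-bounded schedule all nodes reach a common *last epoch*. A node enters it only after reading all its incoming tags, since a further tag would create a larger epoch. No share of the last epoch is discarded.

### B. Algorithm 2

A node that can only broadcast must use the same tag on all its links. Differences $q_j-q_l$ of opposite signs can then cancel. We compensate by weighting the tags with a nearly balanced flow $\phi$, and by including the imbalance of that flow in the probe.

Algorithm 2 is stated in synchronous rounds. Nodes that know their in-degrees can emulate these by waiting for all messages of the current round [19]. This works under arbitrary finite delays, and Assumption 3 is then unnecessary.

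> **Algorithm 2: Broadcast version at node $v_i$**
>
> Set $\phi_i=1$. For $L=2,4,8,\dots$, perform the following stage.
> 1. Draw a uniform label $m_i$ and standard Cauchy variables $h_i,h_i'$. Broadcast $\phi_i$ and $\phi_ih_i$, and set
> $$b_i=\mathcal D_i^+\phi_i-\sum_{j\to i}\phi_j,\qquad a_i=\mathcal D_i^+\phi_ih_i-\sum_{j\to i}\phi_jh_j+b_ih_i'.$$
> 2. Run $L$ rounds of ratio consensus from $(w_i,y_i,s_i)=(1,y_i^0,a_i)$. In the same rounds, run min-consensus on the labels and on the $\phi_j$, with results $m_i$ and $\underline\phi_i$.
> 3. Accept $y_i/w_i$ the first time that $|s_i|/w_i\le\epsilon\,\alpha_i\,\underline\phi_i\,m_i^2/(2L)$.
> 4. Set $\phi_i=w_i/(1+\mathcal D_i^+)$.

### C. Algorithm 3

A correct acceptance in ADMM iteration $k$ shows that every node has finished iteration $k-1$. The test therefore also replaces the clock-based synchronization of [1].

One wrong acceptance could, however, corrupt the iterates of all nodes. We prevent this by scaling all risks with a common random number of order $1/n$.

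> **Algorithm 3: Self-terminating ADMM at node $v_i$**
>
> **Input:** $\rho>0$, number of iterations $K$, $\epsilon>0$, $\alpha\in(0,1)$.
>
> 1. Draw $\mu_i$ uniformly from $(0,1)$, attach it to every message, and start a *run*. On reading a smaller value, adopt it, abandon the current run and start a new one. Ignore messages with a larger value. Let $\kappa_i$ count the runs started.
> 2. In each run, perform (3)–(5) for $k=1,\dots,K$. Compute (4) by a new *call* of Algorithm 1, with fresh tags and labels and with
> $$\text{risk }\ \frac{\alpha\mu_i}{K\kappa_i(\kappa_i+1)},\qquad\text{tolerance }\ \frac{\epsilon}{2\epsilon+KY_i}.$$
> Here $Y_i$ is the current value of a max-consensus on the norms of the inputs of that call.
> 3. Hold the messages of a call until starting it. On starting call $k+1$, stop relaying call $k-1$.
> 4. On first completing a run, output $\bar x_i=\frac1K\sum_{k=1}^Kx_i^k$. Continue to follow steps 1–3.

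### D. Convergence analysis

Throughout, $\beta\in(0,1)$ is arbitrary and $O(\cdot)$ hides absolute constants. An acceptance is *false* if $\operatorname{err}$ exceeds the tolerance at that activation.

**Theorem 1 (Stopping without network information).** *Under Assumptions 1 and 3, Algorithm 1 has the following properties at every node $v_i$ of every strongly connected digraph.*

*(a) Under any schedule, including one with unbounded delays, lost messages or inactive nodes, $v_i$ accepts falsely with probability at most $\alpha_i$.*

*(b) Suppose that the $r$-th activation of $v_i$ lies in the last epoch and satisfies*

$$
\operatorname{err}\le\frac{\epsilon\,\alpha_i\,\beta^2}{8|\mathcal E|\,r(r+1)}. \tag{8}
$$

*Then $v_i$ has accepted by that activation with probability at least $1-\beta$.*

*(c) Under a $B$-bounded schedule, with probability at least $1-\beta$, $v_i$ accepts within*

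$$
O\Big(\tau\log\frac{n\tau}{\epsilon\,\alpha_i\,\beta}\Big)\ \text{steps}. \tag{9}
$$

*Parts (a) and (b) remain true if the tolerance varies between activations, independently of the tags and labels.*

*Proof.* See Appendix B.

**Corollary 1 (Halting).** *Suppose in addition that the schedule is $B$-bounded and that links deliver messages in order. Choose the risks in one of the following ways:*

- *$\alpha_i=\alpha/N$, for any known $N\ge n$;*
- *$\alpha_i=\alpha/(\iota_i(\iota_i+1))$, for distinct positive integer identifiers $\iota_i$;*
- *$\alpha_i=\alpha$ at a leader, with no test at the other nodes.*

*Let an accepting node broadcast its value in a stop message and halt. Let a node that reads a stop message adopt its value, forward it and halt.*

*With probability at least $1-\alpha$, every output is within $\epsilon\max_j\|y_j^0\|$ of $\bar y$. With probability at least $1-\beta$, all nodes halt within the time (9), evaluated at the largest $\alpha_i$.*

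*Proof.* See Appendix B.

For the broadcast version, let $\tau_0$ be the least $t$ such that $|(P^t)_{ij}/\pi_i-1|\le1/2$ for all $i,j$.

**Theorem 2 (Broadcast networks).** *In Algorithm 2, node $v_i$ accepts falsely with probability at most $\alpha_i$. With probability at least $1-\beta$, it accepts within*

$$
O\Big(\tau_0\log\frac{\tau_0}{\pi_{\min}\,\epsilon\,\alpha_i\,\beta}\Big)\ \text{rounds}.
$$

*Proof.* See Appendix C.

Here $\pi_{\min}\ge n^{-2}$ if every node has equal in- and out-degree, and $\pi_{\min}\ge n^{-D-1}$ in general.

In Algorithm 3, the *last run* is the one that carries the smallest initial $\mu_i$. Let $\bar X=(\bar x_1,\dots,\bar x_n)$ be its averaged iterate, and put

$$
R=\|X^*-\lambda^*/\rho\|+3\sqrt n\,\epsilon .
$$

**Theorem 3 (ADMM).** *Let Assumptions 1–3 hold, and let the schedule be $B$-bounded. For each node $v_i$, with probability at least $1-2\alpha$, its output is the $i$-th block of $\bar X$, and*

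$$
0\le F(\bar X)-F(X^*)+\lambda^{*T}\bar X\le\frac{4\rho R^2}{K},\qquad \max_{j,l}\|\bar x_j-\bar x_l\|\le\frac{6R}{K}. \tag{10}
$$

*With probability at least $1-\alpha-\beta$, all nodes complete the last run within $O\big(K\tau\log\frac{nK\tau R}{\epsilon\alpha\beta}\big)$ steps.*

*Proof.* See Appendix D.

**Remark 1.** An observer who sees the whole network could stop as soon as $\operatorname{err}\le\epsilon$. By (8), a node that knows nothing about the network waits only until the error is smaller by a polynomial factor. Under geometric convergence, this costs logarithmically many time constants. There is no additive term $n$ or $\sqrt n$, as there is in [10]–[12]. Unlike the max/min rules of [4]–[8], the test can err, which Proposition 1 shows to be unavoidable.

**Remark 2.** The proof of Theorem 1(a) uses nothing about ratio consensus except that its estimate is a convex combination with weights independent of the tags and labels. The test can therefore be attached to any averaging protocol with this property, including protocols for lossy or time-varying links. Only the links that carry tags must form a strongly connected digraph.

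**Remark 3.** Exact arithmetic is not needed. If the nodes use interval arithmetic and accept only when (7) holds throughout their intervals, then part (a) holds at any word length. Since $|s_i|\le w_i\sum_e|h_e|$, mantissas of $b$ bits enclose $s_i/w_i$ within $O(nt2^{-b}\sum_e|h_e|)$ after $t\ll2^b/n$ steps. Thus $b=O(\log(n\tau/(\epsilon\alpha_i\beta)))$ suffices for part (c).

**Remark 4.** The bound in [1] contains a term $O(\sqrt n\,\epsilon)$ that does not decay. Its absence from (10) is due to summable averaging errors, as in [9], [20]. What is new in Theorem 3 is that the nodes enforce these tolerances, and know when they have finished, without network information.

## VI. Illustrative Example

The figures below are computed from the bounds and are not simulations. Take a synchronous network in which $P$ is doubly stochastic and $\|P-\frac1n\mathbf 1\mathbf 1^T\|\le1/2$. The entries of $P^t$ are within $2^{-t}$ of $1/n$, so $D\le1+\log_2n$.

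All nodes are in the last epoch by round $D+2$. After $t$ further rounds, $\operatorname{err}\le4n2^{-t}$ provided that $n2^{-t}\le1/2$. By (8), a node accepts within $O(\log(n/(\epsilon\alpha_i\beta)))$ rounds with probability at least $1-\beta$.

Now let $n=600$, the size used in [1], and $\epsilon=\beta=0.01$. Suppose the nodes know only that $n\le N=10^{12}$, and choose $\alpha_i=10^{-18}$. Here $D\le10$ and $|\mathcal E|\le600^2$. At round 140, the error is below $8\cdot10^{-36}$, while the right side of (8) exceeds $10^{-35}$.

With probability at least $0.99$, the network therefore halts by round 150. The probability of any inaccurate output is at most $10^{-6}$. Given the same information, the max/min rule would make its first test after about $10^{12}$ rounds.

## VII. Conclusions and Future Directions

A random zero-sum probe lets each node of a digraph verify that averaging is complete, at a logarithmic cost over the mixing time. It replaces the bounds on diameter and delay in distributed stopping and in asynchronous ADMM.

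It remains open whether the factor $\log(1/\pi_{\min})$ is necessary for broadcast networks. It is also open whether a rule that never waits for its in-neighbors can tolerate delays chosen after seeing the tags.

## Appendix A: Proofs of Proposition 1 and Lemma 1

*Proposition 1(a).* Suppose a node of the two-node ring with zero inputs accepts after $T<\lfloor N/2\rfloor$ rounds. Its value is at most $1/5$. Consider a ring of $\lfloor N/2\rfloor$ consecutive zeros followed by as many ones. The last zero node and its $T$ predecessors all have input zero, so this node accepts the same value. The average is $1/2$, so the value is incorrect.

*Proposition 1(b).* There are countably many finite message transcripts. On the two-node ring with zero inputs, there are therefore a $T$ and a $T$-round transcript such that, with positive probability, this transcript occurs and $v_1$ accepts a value at most $1/5$ by round $T$. In terms of the random choices of the two nodes, this event is a product $A_1\times A_2$. Here $A_j$ says that $v_j$ behaves as described when it receives the messages in the transcript.

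In a large ring of zeros followed by equally many ones, take $T+1$ consecutive zero nodes. Suppose their random choices lie alternately in $A_1$ and $A_2$, ending with $A_1$. Then the last node reproduces the first $T$ rounds of $v_1$ and accepts incorrectly. This has a fixed positive probability, independently over disjoint blocks. The probability that no block fails tends to zero as the ring grows. ∎

*Lemma 1.* Call the nodes and the unread messages *holders*. Put $M=(D+1)B$ and $\eta=n^{-M}$. From step $t_0$ on, part of the content of any holder can reach any node within $M$ steps and remain there. Each step divides it by at most $n$. After $M$ or more steps, each node therefore holds at least a fraction $\eta$ of the total of any nonnegative quantity transported by the protocol.

Fix $j$, and let $c$ be the part of a holder's weight $w$ that originated at $v_j$. The totals of $c$ and $w$ are $1$ and $n$. Let $\xi$ be the smallest ratio $c/w$ over the holders at some step. Then $c-\xi w$ is nonnegative and has total $1-n\xi$. Since $w\le n$, from $M$ steps later every node has

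$$
c/w\ge\xi+\eta(1/n-\xi).
$$

After $B$ more steps, this also holds for every unread message. The same argument applies to the largest ratio. Hence $\max|nc/w-1|$, which is at most $n$ at step $t_0$, contracts by a factor $1-\eta$ every $(D+2)B$ steps. A sufficiently large multiple of $(D+2)B$ serves as $\tau$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Let $q$ be a probability vector supported in $S\subseteq\mathcal V$, and let $\epsilon<1$. If $\max_j|nq_j-1|>\epsilon$, then $\operatorname{osc}(q)\ge\epsilon/|S|$.*

*Proof.* If $S\ne\mathcal V$, then $\min q=0$ and $\max q\ge1/|S|$. If $S=\mathcal V$, then $1/n$ lies between $\min q$ and $\max q$, so $\operatorname{osc}(q)\ge\max_j|q_j-1/n|>\epsilon/n$. ∎

*Part (a).* Regard all tags and labels as drawn in advance, and fix the $r$-th activation of $v_i$. Let $S$ be the set of nodes from which a chain of messages has reached $v_i$, including $v_i$ itself. Then $m_i$ is the minimum of the initial labels in $S$.

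The epochs depend on the arrival times of the tags but not on their values, and acceptance does not affect relaying. Each node enters a triple at most once per epoch. Therefore

$$
y_i/w_i=\sum_jq_jy_j^0,\qquad s_i/w_i=\sum_jq_ja_j,
$$

where $a_j$ is the value with which $v_j$ entered the current epoch of $v_i$, and $q_j=0$ if it has not entered. Both $q$ and $S$ are determined by the schedule, and $q$ is supported in $S$.

Collecting the terms of each tag gives $s_i/w_i=\sum_e\gamma_eh_e$. For $e=(j\to l)$, we have $\gamma_e=q_j-q_l$ if $v_l$ had subtracted $h_e$ when it entered the epoch, and $\gamma_e=q_j$ otherwise. In both cases, $|\gamma_e|\ge q_j-q_l$.

By strong connectivity, a simple directed path leads from a maximizer of $q$ to a minimizer. Summing along it gives

$$
\sigma:=\sum_e|\gamma_e|\ge\operatorname{osc}(q).
$$

Suppose that $\operatorname{err}>\epsilon$ at this activation. Lemma 2 gives $\sigma\ge\epsilon/|S|$. We condition on the labels and use (1), and then (2):

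$$
\Pr\big(\text{(7) holds}\big)\le\frac{|S|}{\epsilon}\cdot\frac{\epsilon\,\alpha_i\,\mathbb E\,m_i}{r(r+1)}\le\frac{\alpha_i}{r(r+1)}.
$$

Summing over $r\ge1$ proves (a).

*Part (b).* In the last epoch, $\gamma_e=q_j-q_l$ for every link $e=(j\to l)$. Hence $\sigma\le2|\mathcal E|\operatorname{err}/n$. By (2), $m_i\ge\beta/(2n)$ except with probability $\beta/2$. Given such labels, (1) and (8) show that (7) fails with probability at most

$$
\frac{2|\mathcal E|\operatorname{err}}{n}\cdot\frac{2n\,r(r+1)}{\epsilon\,\alpha_i\,\beta}\le\frac\beta2 .
$$

This proves (b). Both arguments treat one activation at a time, so they allow a varying tolerance.

*Part (c).* All tags are read by step $2B$, so all nodes are in the last epoch by step $(D+2)B\le\tau$. Consider the first activation of $v_i$ after step $(J+1)\tau$. It has $r\le(J+2)\tau$, and $\operatorname{err}\le2^{-J}$ by Lemma 1. Since $|\mathcal E|\le n^2$, condition (8) holds for some $J=O(\log(n\tau/(\epsilon\alpha_i\beta)))$. ∎

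*Corollary 1.* Compare with the execution in which no node halts, using the same schedule and random numbers. A stop message takes the place of the first missing ordinary message on its link, and later messages cannot overtake it. By induction on the steps, every node that has not halted has the same state in both executions.

Every output is therefore a value accepted in the execution without halting. In all three cases the risks sum to at most $\alpha$, so part (a) and (6) give the accuracy claim. All nodes halt within $DB\le\tau$ steps of the first acceptance, and part (c) gives the time bound. ∎

## Appendix C: Proof of Theorem 2

Fix a stage $L$ and the node $v_i$. The vectors $\phi$, $b$ and $q$ are deterministic. The support $S$ of $q$ consists of the nodes from which $v_i$ can be reached in at most $L$ links. Both minima in step 2 are taken over $S$. We have

$$
\frac{s_i}{w_i}=\sum_jh_j\phi_j\sum_{l:\,j\to l}(q_j-q_l)+\sum_jh_j'b_jq_j ,
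$$

which is a Cauchy variable with scale

$$
\sigma=\sum_j\phi_j\Big|\sum_{l:\,j\to l}(q_j-q_l)\Big|+\sum_j|b_j|q_j. \tag{11}
$$

*False acceptance.* Let $\theta'<\theta$ be consecutive distinct values taken by $q$. Put $A=\{j:q_j\ge\theta\}$, which is contained in $S$, and $\psi_j=\max\{q_j-\theta,0\}$. For a link $j\to l$,

$$
\mathbf 1_A(j)(q_j-q_l)-(\psi_j-\psi_l)=
\begin{cases}
0,&j\in A,\ l\in A,\\
\theta-q_l\ \ge\ \theta-\theta',&j\in A,\ l\notin A,\\
\psi_l\ \ge\ 0,&j\notin A.
\end{cases}
$$

Multiply by $\phi_j$ and sum over all links. At least one link leaves $A$, and $\sum_{j\to l}\phi_j(\psi_j-\psi_l)=\sum_jb_j\psi_j$. Using $0\le\psi_j\le q_j$, we obtain

$$
\underline\phi_i(\theta-\theta')\le\sum_{j\in A}\phi_j\sum_{l:\,j\to l}(q_j-q_l)-\sum_jb_j\psi_j\le\sigma .
$$

There are at most $|S|$ gaps between consecutive values of $q$, so $\sigma\ge\underline\phi_i\operatorname{osc}(q)/|S|$.

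If $\operatorname{err}>\epsilon$, then Lemma 2 gives $\sigma\ge\underline\phi_i\epsilon/|S|^2$. By (1) and (2), the test passes with probability at most $\alpha_i|S|^2\,\mathbb E\,m_i^2/(2L)\le\alpha_i/L$. The sum over $L=2,4,\dots$ is $\alpha_i$.

*Acceptance time.* Let $\delta(t)=\max_{j,l}|(P^t)_{jl}/\pi_j-1|$. This is nonincreasing because $P$ is column stochastic. The identity

$$
P^{s+t}-\pi\mathbf 1^T=(P^s-\pi\mathbf 1^T)(P^t-\pi\mathbf 1^T)
$$

gives $\delta(s+t)\le\delta(s)\delta(t)$. For $L\ge4\tau_0$, we thus have $\delta:=\delta(L/2)\le2^{-\lfloor L/(2\tau_0)\rfloor}\le1/2$.

The previous stage ended with weights $w'=P^{L/2}\mathbf 1$, and $b=w'-Pw'$. The $j$-th entries of $w'$ and $Pw'$ are both within $n\pi_j\delta$ of $n\pi_j$. Also, $q$ is the $i$-th row of $P^L$, normalized to sum to one. Hence

$$
\phi_j\ge\pi_{\min}/2,\qquad |b_j|\le2n\pi_j\delta,\qquad \sum_j\mathcal D_j^+\phi_j\le n,\qquad |nq_j-1|\le4\delta .
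$$

Substituting in (11) gives $\sigma\le8\delta+6\delta=14\delta$.

By (2), except with probability $\beta/2$, the threshold in step 3 is at least $\epsilon\alpha_i\pi_{\min}\beta^2/(16n^2L)$. By (1), the test then fails with probability at most $\beta/2$, provided that

$$
\delta\le\frac{\epsilon\,\alpha_i\,\pi_{\min}\,\beta^3}{448\,n^2L}.
$$

Since $n\le1/\pi_{\min}$, this holds for a power of two $L$ of the stated order. The stages up to $L$ take at most $3L$ rounds in total. ∎

## Appendix D: Proof of Theorem 3

Condition on the initial values $\mu_j$, and let $\mu^*$ be their minimum. Together with the schedule, they determine when each node starts each run.

*Earlier runs.* The node that drew $\mu^*$ takes part in no run except the last. Every acceptance in an earlier run is therefore false.

An acceptance in call $K$ triggers no further communication and stops no relaying. The schedule and tolerances of call $K$ are thus independent of its own tags and labels, and Theorem 1(a) applies to it. The probability that $v_i$ completes an earlier run is at most $\sum_{\kappa\ge1}\alpha/(\kappa(\kappa+1))=\alpha$.

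*The last run.* First modify the last run so that nodes never stop relaying a call. The schedule and tolerances of each call then depend only on the random numbers of earlier calls. By Theorem 1(b) and Lemma 1, every call ends almost surely. By Theorem 1(a), a false acceptance occurs at some node in some call with probability at most $n\alpha\mu^*$. By (2), the expectation of this bound is less than $\alpha$.

Suppose that no acceptance is false. A node that accepts in call $k$ then has $\operatorname{err}<1$. All nodes have therefore started call $k$, and so have accepted in call $k-1$. Ceasing to relay call $k-1$ changes no accepted value and no acceptance time, so the actual run agrees with the modified one.

Put $y^k=X^k+\lambda^{k-1}/\rho$. At each acceptance, $Y_j$ is the true maximum of the input norms. By (6),

$$
z^k=\Pi y^k+e^k,\qquad\|e^k\|\le\sqrt n\,\epsilon/K. \tag{12}
$$

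It remains to derive (10) from (12) and to bound the time.

*Accuracy.* We use the Douglas–Rachford form of ADMM [20]. Define

$$
u^k=z^k-\lambda^k/\rho,\qquad g^k=u^{k-1}-X^k,\qquad \zeta^k=(I-\Pi)X^k+\Pi g^k,
$$

and set $y^0=e^0=0$. By (3), $\rho g^k\in\partial F(X^k)$. By (5) and (12),

$$
u^k=(2\Pi-I)y^k+2e^k,\qquad y^k=X^k+(I-\Pi)y^{k-1}-e^{k-1}.
$$

Eliminating $y$ gives

$$
u^k=u^{k-1}-\zeta^k+d^k,\qquad d^k=2e^k-e^{k-1},\qquad\sum_{k=1}^K\|d^k\|\le3\sqrt n\,\epsilon. \tag{13}
$$

Take any $\lambda$ with $\Pi\lambda=0$. Put $u=X^*-\lambda/\rho$, $a=X^k-X^*$ and $b=g^k+\lambda/\rho$. Then $u^{k-1}-u=a+b$ and $u^{k-1}-\zeta^k-u=\Pi a+(I-\Pi)b$. The subgradient inequality gives $\rho\,a^Tb\ge G_k(\lambda)$, where $G_k(\lambda)=F(X^k)-F(X^*)+\lambda^TX^k$. Consequently,

$$
\|u^{k-1}-\zeta^k-u\|^2\le\|a\|^2+\|b\|^2\le\|u^{k-1}-u\|^2-\tfrac2\rho G_k(\lambda). \tag{14}
$$

Assumption 2 gives $G_k(\lambda^*)\ge0$. With $u^*=X^*-\lambda^*/\rho$ and $u^0=0$, relations (13) and (14) show that $u^k$ and $u^{k-1}-\zeta^k$ stay within $R$ of $u^*$.

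If $\|\lambda-\lambda^*\|\le\rho R$, then both vectors are within $2R$ of $u$. They differ by $d^k$, so (14) yields

$$
\tfrac2\rho G_k(\lambda)\le\|u^{k-1}-u\|^2-\|u^k-u\|^2+4R\|d^k\|.
$$

The right sides sum to at most $8R^2$. Using the convexity of $F$ and maximizing over these $\lambda$, we obtain

$$
\big[F(\bar X)-F(X^*)+\lambda^{*T}\bar X\big]+\rho R\,\|(I-\Pi)\bar X\|\le\frac{4\rho R^2}{K}.
$$

The bracket is nonnegative by Assumption 2, and $\|\bar x_j-\bar x_l\|\le\sqrt2\,\|(I-\Pi)\bar X\|$. This proves (10).

*Time.* We work in the modified run. If the calls before $k$ had no false acceptance, then $(2\Pi-I)y^k=u^{k-1}-\zeta^k-e^{k-1}$ gives $\|y^k\|\le2R$. The tolerances of call $k$ are then at least $\epsilon/(3KR)$. Except with probability $\beta/2$, we have $\mu^*\ge\beta/(2n)$. Since $\kappa_j\le n$, all risks are then at least $\alpha\beta/(4Kn^3)$.

All nodes start the last run by step $\tau$. Put $T=\tau+K(J+2)\tau$, which bounds every activation counter up to step $T$. For each call, apply the proof of Theorem 1(c) from the step at which all nodes have started it, with failure probability $\beta/(2nK)$ per node. Condition (8) holds for all $r\le T$ with some

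$$
J=O\Big(\log\frac{nK\tau R}{\epsilon\alpha\beta}\Big),
$$

and the call then ends within $(J+2)\tau$ further steps.

A union bound over the nodes and calls shows that, with probability at least $1-\alpha-\beta$, no acceptance is false and the run ends by step $T$. On this event the actual run does the same. ∎
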